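# The Price of the Sync-Graph: Tight Idle-Time Bounds for Semi-Decentralized Scheduling under Small Jitter or on Large Clusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semi-decentralized training reduces waiting by letting a central scheduler group the workers that are ready. Its convergence guarantee, as given by SDPipe, requires every $P$ consecutive groups to connect all $N$ workers. We ask how much idle time this requirement forces on *any* online scheduler. We consider one pipeline stage with free communication and task times $1+\delta\xi$, where the $\xi$ are i.i.d., centered, bounded and of bounded density. All-Reduce idles for a fraction $\Theta(\delta)$ of the time.

For every $N\ge2$ and $P\ge1$, and for jitter $\delta\le c/(NP)^2$, we prove that the optimal idle fraction is
$$\Theta\Big(\delta\min\Big\{1,\Big(\frac{\ln(1+N^2/P)}{P}\Big)^{1/4}\Big\}\Big).$$
For every $\delta$ below a constant, and for clusters with $N\ge P^2/\delta$, it is
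$$\Theta\Big(\delta\min\Big\{1,\Big(\frac{\ln(1+1/(\delta^2P))}{P}\Big)^{1/2}\Big\}\Big).$$
The matching schedulers keep the sync-graph connected in every execution. Both laws extend to pipelines of any depth with a single bottleneck stage.

## 1 INTRODUCTION

Workers in distributed training rarely finish an iteration together. Shared cloud GPUs change speed over time [11], and even identical GPUs running identical kernels reach a collective at different moments [3]. All-Reduce makes every worker wait for the last one.

SDPipe [11] replaces this barrier with temporary groups. A central scheduler collects ready signals during a fixed period and lets their senders average their models. To ensure that updates spread, it checks that the latest $P$ groups form a connected *sync-graph*. The choice $P=1$ is All-Reduce, and a larger $P$ weakens the convergence bound. The other side of this trade-off is not analyzed in [11]: how much throughput does a larger $P$ buy, and could a better scheduler buy more?

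A natural guess is that $P$ groups divide the waiting time by $P$, because arrivals spread over a span $\delta$ can be served in $P$ batches. However, workers served in different batches start their next tasks at different times. Their differences accumulate, and the scheduler eventually has to pay for them.

In this paper, we determine the optimal idle fraction up to constant factors in two regimes, for independent bounded jitter with a bounded density.

- **Small jitter.** When $\delta\le c/(NP)^2$ and $P\le N^2$, the best scheduler divides the idle time of All-Reduce by only $P^{1/4}$, up to a logarithm. When $P\le\ln N$, it gains at most a constant factor.
- **Large clusters.** When $N\ge P^2/\delta$ and $\delta$ is below a constant, the best gain is $P^{1/2}$, up to a logarithm, as long as $P\le\delta^{-2}$. Beyond that point the optimal idle fraction is $\Theta(1/P)$. A fixed timer like SDPipe's attains it, with a few workers reserved to ensure connectivity.

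Our key observation is that a scheduler loses time whether it issues few groups or many. With about $G$ groups per iteration, workers either wait for a group or stay so close that they keep overtaking each other. The cost is about $\delta/\sqrt G$. On the other hand, a window of $P$ groups then lasts $P/G$ iterations. During that time the latest worker must meet a partner, and the later of the two subsequently falls further behind. This costs about $\delta\sqrt{G/P}$. The two costs balance at $G=\sqrt P$. A large cluster avoids the second cost by letting a few workers skip whole iterations.

## 2 BACKGROUND & RELATED WORK

### 2.1 Group Synchronization

Prague [8], Partial Reduce [10] and SDPipe [11] average models within temporary groups. Connectivity over bounded windows is a standard condition in distributed averaging, and Nedić et al. [13] give tight polynomial convergence times under it. Such results count averaging steps. We study the wall-clock cost of producing a sequence of steps that satisfies the condition.

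### 2.2 Synchronization Overhead

The closest earlier work evaluates prescribed synchronization patterns under random task times. Chang and Nelson [2] bound the efficiency of partial synchronization. Lipman and Stout [7] analyze local dependencies such as directed cycles, and Neglia et al. [14] study the effect of topology on distributed learning. Recent work computes idle probabilities for Ring All-Reduce [5] and models GPU barriers through extreme values [3]. Our lower bounds allow the pattern itself to depend on all past completion times. We know of no earlier lower bound for this class of schedulers under a connectivity window.

### 2.3 Proof Techniques

The drift that collisions give to order statistics is familiar from rank-based diffusions [1, 16]. Spreading a potential over many scales of rank resembles the harmonic argument for cup games [4]. The tension between few control values and accumulating noise also appears in control under data-rate limits [12]. Our first scheduler uses an exponential potential, as in load balancing [15].

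## 3 SCHEDULING LIMITS

### 3.1 Scheduling Framework

There are $N\ge2$ workers, which all start at time 0. Each task takes time $1+\delta\xi$, where $0<\delta\le1/10$. The variables $\xi$ are i.i.d. with $\mathbb E\xi=0$, $|\xi|\le1$ and density at most $\kappa$. All constants $c,C,c_1,C_1,\dots$ are positive and depend only on $\kappa$. Unnumbered constants may change between occurrences.

A worker that finishes a task is *ready*. At any time, the scheduler may *release* a nonempty group of ready workers, which can then start their next tasks. Groups of one worker count as groups, and simultaneous groups are ordered. Communication takes no time.

The scheduler knows the distribution and the entire past, and it may randomize. It learns the duration of a task only when that task ends. We also let it delay a start after a release, which only strengthens the lower bounds. It must satisfy the condition used in SDPipe's convergence theorem.

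**Assumption 1 (Sync-graph connectivity [11]).** *In every execution, the cliques on any $P$ consecutive groups together form a connected graph on all $N$ workers.*

A worker is *idle* when it is not computing. The idle fraction of a scheduler is
$$\omega=\limsup_{t\to\infty}\frac{\mathbb E[\text{total idle time in }[0,t]]}{Nt}.$$
Tasks have mean 1, so the throughput per worker is $1-\omega$. Let $\omega^*$ be the infimum of $\omega$ under Assumption 1. All-Reduce has $\omega=\Theta(\delta)$.

**Theorem 1 (Fourth-root law).** *There is a constant $c_0$ such that, for all $N\ge2$, $P\ge1$ and $\delta\le c_0/(NP)^2$,*
$$\omega^*=\Theta\Big(\delta\min\Big\{1,\Big(\frac{\ln(1+N^2/P)}{P}\Big)^{1/4}\Big\}\Big).$$

**Theorem 2 (Square-root law).** *There are constants $\delta_0,C_0$ with the following property. Let $\delta\le\delta_0$, $N\ge C_0P$ and $m=\min\{(N/P)^2,\,1/(\delta^2P)\}$. Then*
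$$\omega^*\ge c\,\delta\min\Big\{1,\Big(\frac{\ln(1+m)}{P}\Big)^{1/2}\Big\}.$$
*If $N\ge P^2/\delta$, then $m=1/(\delta^2P)$ and this bound is attained up to a constant factor.*

We prove the lower bounds in this section and the upper bounds in Section 4.

### 3.2 The Cost of One Round

Consider $n$ workers, and measure time offsets in units of $\delta$. The workers start at offsets $x\in\mathbb R^n$, become ready at $y=x+\xi$, and are released at $z\ge y$. Here $\xi$ is a vector of independent jitters, and vector inequalities are coordinatewise.

For a set $A$ of workers and an integer $R\le n$, define
$$f_A(x)=\frac1{2|A|^2}\sum_{i,j\in A}\big(x_i+\max\{x_i,x_j\}\big),\qquad \Psi_R(x)=\max_{|A|=R}f_A(x).$$
The $R$ largest coordinates attain this maximum. Fix $0<\theta\le\alpha$ and a nonempty set $\mathcal R$ of powers of two in $[1,n]$, with least element $R_0$. Put
$$g_R=\min\Big\{R,\frac1{\alpha\theta}\Big\},\qquad \Lambda=\sum_{R\in\mathcal R}g_R,\qquad \Psi=\sum_{R\in\mathcal R}\frac{g_R}{\Lambda}\Psi_R.$$
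The potential $\Psi$ is convex and nondecreasing. It commutes with adding a constant to all coordinates, and $\operatorname{mean}(x)\le\Psi(x)\le\max(x)$.

**Lemma 1.** *There are constants $\alpha_0\le1$, $c_1$ and $C_1$ such that, if $\alpha\le\alpha_0$, then for each $x$ there is a function $\Gamma_x(\xi)\in[-2,2]$ with the following properties.*

*(i) $\mathbb E\Gamma_x\ge c_1\alpha$, and $\mathbb E\exp(s(\mathbb E\Gamma_x-\Gamma_x))\le\exp(2s^2/R_0)$ for all $s$.*

*(ii) For every $z\ge y$ with at most $G$ distinct entries,*
$$\Gamma_x(\xi)\le\Psi(z)-\Psi(x)+\alpha\min\Big\{1,\frac{C_1G}{\Lambda}\Big\}+\frac{\alpha-\theta}{\theta R_0}\|z-y\|_1.$$

*Proof.* Let $A_R$ index the $R$ largest coordinates of $x$, with ties broken by index. Define the *band* $B_R=A_R\setminus A_{R/2}$, with $B_1=A_1$. Its size $n_R$ is at least $R/2$. Let $D_R=f_{A_R}(y)-f_{A_R}(x)$, and let $w_R$ be the average of $z_i-y_i$ over $B_R$. Evaluating $f_{A_R}$ at $z$ gives
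$$\Psi_R(z)-\Psi_R(x)\ge D_R+w_R/4.\tag{1}$$

**Crowded bands.** Set $r=1/(8\kappa)$. For $i\ne j$,
$$\mathbb E\max\{y_i,y_j\}-\max\{x_i,x_j\}=\mathbb E\big(\xi_j-\xi_i-|x_i-x_j|\big)_+.$$
Thus $\mathbb ED_R\ge0$. The difference $\xi_j-\xi_i$ is symmetric with density at most $\kappa$, so it exceeds $2r$ with probability at least $1/4$. The displayed gain is therefore at least $r/4$ when $|x_i-x_j|\le r$.

Call $B_R$ *crowded* if it has at least $\alpha n_R^2$ ordered pairs $i\ne j$ with $|x_i-x_j|\le r$, and *sparse* otherwise. A crowded band has $\mathbb ED_R\ge r\alpha/32$.

**Sparse bands.** Divide the line into intervals of length $r$, and let $\nu_a$ count the points $x_i$ of a sparse band in interval $a$. Then $\sum_a\nu_a^2\le\alpha n_R^2+n_R$. Using $2\nu_a\nu_b\le\nu_a^2+\nu_b^2$, we obtain
$$\#\{(i,j)\in B_R^2:|x_i-x_j|\le3\}\le C_2(\alpha n_R^2+n_R).\tag{2}$$

Let $Y$ count the pairs in $B_R^2$ with $|y_i-y_j|\le\theta$. Every such pair is counted in (2). Each pair with $i\ne j$ qualifies with probability at most $2\kappa\theta$. Hence
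$$\mathbb EY\le n_R+2\kappa\theta C_2(\alpha n_R^2+n_R)\le C_3n_R^2/g_R.$$

Define the covering cost
$$U_R=\min_{T\subset\mathbb R\text{ finite}}\Big(\frac{\#\{i\in B_R:T\cap[y_i,y_i+\theta]=\emptyset\}}{n_R}+\frac{4C_3|T|}{g_R}\Big)\in[0,1].$$
If $U_R<1/2$, then fewer than $g_R/(8C_3)$ intervals of length $\theta$ cover more than half of the points $y_i$ of the band. Cauchy–Schwarz then gives $Y>2C_3n_R^2/g_R$. By Markov's inequality this has probability at most $1/2$, so $\mathbb EU_R\ge1/4$.

**Property (i).** Set $U_R=0$ for crowded bands, and define
$$\Gamma_x=\sum_{R\in\mathcal R}\frac{g_R}{\Lambda}\Big(D_R+\frac\alpha4U_R\Big).$$
Each parenthesis lies in $[-2,2]$ and has mean at least $c_1\alpha$. It depends on $R$ jitters, and changing one of them changes it by at most $4/R$. By the triangle inequality, the vector of bounded differences of $\Gamma_x$ has Euclidean norm at most $4/\sqrt{R_0}$. The bounded-differences inequality [9], in its moment-generating form, gives (i).

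**Property (ii).** For a sparse band, take $T_R=\{z_i:i\in B_R,\ z_i-y_i\le\theta\}$. Every point left uncovered by $T_R$ waits more than $\theta$, so
$$U_R\le w_R/\theta+4C_3|T_R|/g_R.$$

If $t\in T_R$, then $B_R$ has a point $x_i\in[t-2,t+1]$. The bands are ordered along the line, so all but two of those that meet this interval lie inside it. Take $\alpha_0\le1/(2C_2)$. By (2), a sparse band inside the interval has $n_R\le2C_2$, and only a constant number of bands are that small. Therefore $\sum_R|T_R|\le CG$.

With $\bar w=\sum_Rg_Rw_R/\Lambda$, it follows that
$$\sum_R\frac{g_R}{\Lambda}U_R\le\frac{\bar w}{\theta}+\min\Big\{1,\frac{C_1G}{\Lambda}\Big\}.$$
Combining this with (1) and $\bar w\le2\|z-y\|_1/R_0$ proves (ii). ∎

### 3.3 The Cost of Connectivity

A *round process* is an adapted sequence of vectors satisfying
$$x_k\ge z_k\ge x_{k-1}+\xi_k,$$
where the jitter vector $\xi_k$ is independent of the past. Each round partitions the workers into an ordered list of groups, and $z_k$ is constant on each group. The *waiting* in round $k$ is $\|x_k-x_{k-1}-\xi_k\|_1$. The process is *connected* if its concatenated groups satisfy Assumption 1. We write $\Gamma_k=\Gamma_{x_{k-1}}(\xi_k)$.

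Define
$$\ell=\ln(1+N^2/P),\quad W_*=\sqrt{P/\ell},\quad W=\max\{1,W_*\},\quad \varphi(v)=v^2\ln(1+N/v).$$
Theorem 1 asserts that $\omega^*=\Theta(\delta/\sqrt W)$. We will use
$$W\le P,\qquad P/2\le\varphi(W_*)\le P,\qquad \varphi(v)/v\text{ is increasing}.\tag{3}$$
The first fact follows from $\ell\ge\ln(1+4/P)\ge1/P$. The second holds because $N/W_*=\sqrt{\ell(e^\ell-1)}$ lies between $e^{\ell/2}-1$ and $e^\ell-1$. The third follows from concavity of the logarithm.

**Lemma 2.** *There is a constant $C_4$ such that, for $K\ge C_4NP^2$, every connected round process on $N$ workers has total waiting at least $cNK/\sqrt W$ in its first $K$ rounds, with probability at least $0.9$.*

*Proof.* Apply Lemma 1 with $\alpha=\theta=\alpha_0/\sqrt W$, and let $\mathcal R$ contain all powers of two up to $N$. Then
$$\Lambda\ge\sum_{R\in\mathcal R}\min\{R,W\}\ge cW\ln(1+N/W)\ge cP/W.$$
For the middle inequality, use the largest $R$ if $W\ge N$, and all $R>W/2$ otherwise. The last inequality follows from (3). We can therefore choose an integer $H=\Theta(W)$ with $C_1P/\Lambda\le c_1H/2$.

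Consider a block of $2H$ rounds, numbered from 1, and condition on its past. Let $E$ be the event that its first $H$ rounds contain at least $P$ groups.

**Few groups.** Sum Lemma 1(ii) over the first $H$ rounds. For the remaining rounds use a subgradient $v$ of $\Psi$ at $x_H$, which is a probability vector. This gives
$$\Psi(x_{2H})-\Psi(x_0)\ge\sum_{k\le H}\Gamma_k-\alpha H\Big(\frac{c_1}2+\mathbf 1_E\Big)+\sum_{H<k\le2H}\langle v,\xi_k\rangle.\tag{4}$$
The right side has mean at least $\alpha H(c_1/2-\Pr E)$.

**Many groups.** Let $i$ maximize $x_{0,i}$. Let $\sigma$ be the first round in which $i$ shares a group with another worker, and let $j$ be such a worker. Connectivity implies $\sigma\le H$ on $E$. Since $i$ and $j$ have the same release time in round $\sigma$,
$$\max(x_{2H})-\max(x_0)\ge\sum_{k\le2H}\xi_{k,i}+\mathbf 1_{\sigma\le H}\Big(\sum_{\sigma<k\le2H}(\xi_{k,j}-\xi_{k,i})\Big)_+.\tag{5}$$

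Given the past at round $\sigma\le H$, the last sum $S$ has at least $H$ independent, symmetric, bounded terms of variance at least $c$. Hölder's inequality gives
$$\mathbb ES_+\ge\frac{(\mathbb ES^2)^{3/2}}{2(\mathbb ES^4)^{1/2}}\ge c_2\sqrt H.$$
The right side of (5) thus has mean at least $c_2\sqrt H\Pr E$.

**Combining the costs.** Since $\alpha\sqrt H=\Theta(1)$, there is a constant $\eta\in(0,1/2]$ with $\eta\alpha H\le c_2\sqrt H/2$. Put $\Phi=\eta\Psi+(1-\eta)\max$. By (4) and (5), the increase of $\Phi$ over a block is at least a variable of absolute value $O(W)$ and conditional mean at least $c\sqrt W$.

Take $b=\lfloor(K-NP)/(2H)\rfloor$ blocks. For large $C_4$, the ratio $b/W$ is large. Azuma's inequality then gives, with probability at least $0.95$,
$$\Phi(x_{2Hb})-\Phi(x_0)\ge cK/\sqrt W.$$

**Passing the delay to everyone.** We claim that $\min(x_{k+NP})\ge\max(x_k)-NP$. Mark a worker that attains $\max(x_k)$. In later rounds, mark all members of any group that contains a marked worker. By induction, every marked worker has offset at least $\max(x_k)-d$ in round $k+d$. Any $P$ consecutive groups mark a new worker until all are marked, and every round has a group. This proves the claim.

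Since $\operatorname{mean}\le\Phi\le\max$, the mean offset grows by at least $cK/\sqrt W-NP$ over $2Hb+NP\le K$ rounds. Total waiting equals $N$ times this growth, minus the sum of the jitters. That sum is at most $5\sqrt{NK}$ with probability at least $0.95$. For large $C_4$, both subtracted terms are small compared with the main term. ∎

### 3.4 From Executions to Rounds

An actual execution need not have rounds, because one worker may lap another. We now extract rounds from it.

Fix a time $t_0$ and set $J_k=[t_0+k,t_0+k+1/2]$. A worker is *in step at $k$* if it is released and starts its next task within $J_k$. Tasks last between $0.9$ and $1.1$, which has three consequences.

- A worker in step at $k-1$ and $k$ completes exactly one task between those two releases.
- A task started in $J_k$ cannot end in $J_k$. Its jitter is independent of the history up to the end of $J_k$.
- The groups in $J_k$ are disjoint. There are at most $P$ of them, since otherwise $P$ consecutive groups would miss a worker.

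**Shadows.** For a fixed set $A$ of workers, we define a round process called its *shadow*. As long as all of $A$ has been in step, $x_k$ and $z_k$ are the actual start and release times in $J_k$, minus $t_0+k$ and divided by $\delta$. The groups are the actual groups restricted to $A$.

From the first round in which this fails, the shadow performs All-Reduce on $A$. It uses the jitters of the already started tasks in that round, and fresh jitters afterwards. If the failure occurs at round 0, it starts from $x_0=0$ and uses fresh jitters throughout. A shadow has at most $P$ groups per round. The shadow of all $N$ workers is connected.

**Choosing $t_0$.** If $\omega<\omega'$, averaging over consecutive intervals yields an interval $[s,s+K+3]$ whose total idle time $I$ satisfies
$$\mathbb EI\le\omega'N(K+3).\tag{6}$$
Suppose that a worker idles for at most $1/100$ in this interval, and that its release and start times there lie in an arc of length $d\le3/100$ modulo 1. Its releases are at most $1.11$ apart. It is therefore in step at all of $0,\dots,K$ whenever the arc lies in $J_0$ modulo 1. For $t_0$ uniform in $[s+1,s+2]$, this has probability at least $1/2-d$.

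*Proof of the lower bound in Theorem 1.* Let $K=\lceil C_4NP^2\rceil$, and choose $c_0$ so that $\delta N(K+3)\le1/200$. Suppose that $\omega<\omega'=\varepsilon\delta/\sqrt W$ with $\varepsilon\le1$. By (6), $I\le1/100$ with probability at least $1/2$.

On this event, each worker's times lie modulo 1 in an arc whose length is at most its idle time plus $2\delta(K+3)$. These lengths sum to at most $1/50$. The interval contains at least $P$ groups, and workers that share a group have intersecting arcs. By connectivity, all the arcs lie in a single arc of length $1/50$.

Hence, for some fixed $t_0$, all workers are in step at $0,\dots,K$ with probability at least $0.24$. Apply Lemma 2 to their shadow. With probability at least $0.14$, the shadow agrees with the execution and $I\ge c\delta NK/\sqrt W$. This contradicts (6) when $\varepsilon$ is a small constant. ∎

### 3.5 Larger Jitter

For larger $\delta$, only some workers stay in step, and their identities depend on the jitters. We handle this dependence by controlling all shadows at once.

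**Lemma 3.** *There are constants $C_5\ge8$ and $C_6$ with the following property. Let $n=\lceil N/4\rceil$. Suppose that the parameters of Lemma 1 satisfy*
$$C_5\delta\le\alpha\le\alpha_0,\qquad R_0\ge N\delta/\alpha,\qquad\Lambda\ge C_6P,$$
*and that either $\theta=\alpha$ or $R_0\ge n/2$. Then $\omega^*\ge c\delta\theta$.*

*Proof.* Put $\beta=\max\{4/c_1,\,32\ln(32)/c_1^2,\,3\}$, $K=\lceil\beta/(\alpha\delta)\rceil$ and $C_6=8C_1/c_1$. Suppose that $\omega<\omega'=\varepsilon\delta\theta$, and take the interval in (6). Call a worker *good* if both of the following hold.

- Its idle time in the interval is at most $8\varepsilon\delta\theta(K+3)$. For small $\varepsilon$, this is at most $1/100$.
- The partial sums of $\delta\xi$ over its first $2(K+3)$ tasks started at or after $s$ stay within $\pm1/100$.

By Markov's inequality, the expected fraction of workers violating the first condition is at most $1/8$. We have $(K+3)\delta^2\le(\beta+4)/C_5$. For large $C_5$, Kolmogorov's inequality therefore gives the same bound for the second condition.

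A good worker's times lie in an arc of length $3/100$. For some fixed $t_0$, the expected fraction of workers that are good and in step at $0,\dots,K$ is thus at least $0.75\cdot0.47>0.35$. With probability at least $1/8$, there are at least $n$ such workers.

For the shadow of any fixed set of size $n$, Lemma 1(i) and Chernoff's bound give
$$\Pr\Big[\sum_{k\le K}\Gamma_k<\frac{c_1\alpha K}2\Big]\le\exp\Big(-\frac{c_1^2\alpha^2KR_0}{32}\Big)\le32^{-N}.$$
There are at most $2^N$ sets, so the probability that this occurs for any of them is at most $1/16$.

In some outcome, then, $n$ good workers stay in step and their shadow has $\sum_k\Gamma_k\ge c_1\alpha K/2$. Their offsets lie in $[0,1/(2\delta)]$. Summing Lemma 1(ii) gives
$$\frac{c_1\alpha K}2\le\frac1{2\delta}+\frac{C_1P}{\Lambda}\alpha K+\frac{\alpha-\theta}{R_0}\,8\varepsilon n(K+3)\le\Big(\frac{c_1}8+\frac{c_1}8+32\varepsilon\Big)\alpha K.$$
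This is false for $\varepsilon<c_1/128$. ∎

*Proof of the lower bound in Theorem 2.* Let $\gamma=\min\{\alpha_0,(2C_6)^{-1/2}\}$. Choose a sufficiently large constant $\mu$, and take $C_0\ge\max\{\sqrt\mu,8C_6\}$ and $\delta_0\le\min\{\alpha_0/C_5,1/C_0,1/10\}$.

**Case $m\ge\mu$.** Set
$$\alpha=\theta=\gamma\min\{1,\sqrt{\ln(1+m)/P}\}\ge\gamma/\sqrt P.$$
Then $\alpha/\delta\ge\gamma\sqrt m\ge C_5$. Let $\mathcal R$ contain the powers of two between $\max\{N\delta/\alpha,\alpha^{-2}\}$ and $n$. The ratio of these endpoints is at least $\gamma^2\sqrt m/4$, so $|\mathcal R|\ge\frac12\ln(1+m)$ for large $\mu$. Hence
$$\Lambda=|\mathcal R|/\alpha^2\ge P/(2\gamma^2)\ge C_6P,$$
and Lemma 3 gives the bound.

**Case $m<\mu$.** Here $m=1/(\delta^2P)$, because $(N/P)^2\ge\mu$. Set $\alpha=C_5\delta$ and $\theta=\gamma'/(\delta P)$. Let $\mathcal R$ contain only the largest power of two not exceeding $n$, so that $R_0\ge n/2\ge N/8$. For a small constant $\gamma'$, we have $\theta\le\gamma'\mu\delta\le\alpha$ and
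$$\Lambda=\min\{R_0,\,P/(C_5\gamma')\}\ge C_6P.$$
Lemma 3 gives $\omega^*\ge c/P$. This suffices, since $\delta\sqrt{\ln(1+m)/P}\le\delta\sqrt{m/P}=1/P$. ∎

## 4 MATCHING SCHEDULERS

Both schedulers restart each worker immediately upon release. Since All-Reduce is always available, it remains to match the second term in each minimum.

### 4.1 Adaptive Grid

We first prove the upper bound in Theorem 1. Let $V=\lfloor W_*/C_7\rfloor$ for a large constant $C_7$. If $V<3$, then $W=O(1)$ and All-Reduce suffices. Otherwise put $\lambda=V^{-1/2}$.

**Group generation.** Write the $k$-th release time of worker $i$ as $k+\delta x_{k,i}$. Let $Z_k=\sum_ie^{\lambda x_{k,i}}$, with $Z_0=N$. Round $k$ offers the release times $k+\delta u_j$, where
$$e^{\lambda u_j}=\frac{Z_{k-1}}N\big((1+1/V)^j-1\big),\qquad j\ge1.$$
A worker is released at the first offered time at which it and its partner, if it has one, are ready. Workers released together form one group.

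Partners are assigned in *epochs* of $V$ rounds. Choose representatives $i_1,i_2,\dots$ of the groups in the first round of an epoch. Its second round pairs $(i_1,i_2),(i_3,i_4),\dots$, and its third round pairs $(i_2,i_3),(i_4,i_5),\dots$. The other rounds have no pairs. The groups of each epoch therefore connect all workers.

**Idle time.** Let $\hat y_i$ be the later ready offset of $i$ and its partner, or the ready offset of $i$ if it has no partner. Put $q_i=e^{\lambda\hat y_i}/Z_{k-1}$. Pairing at most doubles the sum of these shares, so $\sum_iq_i\le2e$. Rounding up to the grid gives
$$\frac1{NV}\le\frac{e^{\lambda x_{k,i}}}{Z_{k-1}}\le q_i+\frac{q_i+1/N}{V}.\tag{7}$$

Hoeffding's lemma [6] gives $\mathbb Ee^{\lambda\xi}\le e^{1/(2V)}$. A round without pairs thus multiplies $\mathbb EZ$ by at most $e^{3/V}$, and a round with pairs by at most twice that. An epoch multiplies it by at most $4e^3<e^5$. By Jensen's inequality,
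$$\mathbb Ex_{k,i}\le\lambda^{-1}\ln\mathbb EZ_k\le\sqrt V\big(\ln N+5\lceil k/V\rceil\big).$$
The expected idle time of worker $i$ through round $k$ is $\delta\,\mathbb Ex_{k,i}$. Hence $\omega=O(\delta/\sqrt V)=O(\delta/\sqrt W)$.

**Group validation.** Workers with $q_i\le1/V$ use only the first $O(V\ln(1+N/V))$ grid times. There are at most $\min\{N,2eV\}$ other workers, which is also $O(V\ln(1+N/V))$. By (3), an epoch has at most $C\varphi(V)\le CP/C_7\le P/2$ groups. Any $P$ consecutive groups then contain a whole epoch, so Assumption 1 holds.

**Online execution.** By (7), the releases of one round span at most $\delta\sqrt V\ln(CNV)$ time. This is at most $1/2$ when $c_0$ is small. Each round therefore ends before the first ready signal of the next, and the scheduler knows the grid and the partners in time. This completes the proof of Theorem 1. ∎

### 4.2 Burst Timer

We now prove the upper bound in Theorem 2. If $P<11$, All-Reduce suffices, because $\delta\le1/10$ makes the claimed bound $\Theta(\delta)$. Otherwise let $G=\lfloor P/11\rfloor$.

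The scheduler issues one group at each *tick* $(k,j)$, which occurs at time $k\tau+jh$ for $k\ge2$ and $0\le j<G$. We will choose $\tau\ge1$ and $h$ with $Gh\le1$. An ordinary worker is released at the first tick at which it is ready.

**Relays.** Reserve $12G$ workers, indexed by triples $(j,d,\rho)$ with $0\le j<G$, $d\in\{3,4\}$ and $\rho\in\mathbb Z_6$. Release relay $(j,d,\rho)$ exactly at the ticks $(k,j)$ with $k\equiv\rho$ and $(k,0)$ with $k\equiv\rho+d$ modulo 6. These times are at least 2 apart, so the relay is always ready. In particular, every tick has a nonempty group.

Any $P$ consecutive groups contain ten whole periods $k,\dots,k+9$. Every worker appears in the first six. Each tick $(k',j)$ of these six periods shares a relay with $(k'+3,0)$ and another with $(k'+4,0)$. These links chain together $(k+3,0),\dots,(k+9,0)$ and attach all ticks of the six periods. Thus Assumption 1 holds.

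The relays add at most $12G/N\le2\delta/P$ to the idle fraction, which is within the claimed bound.

**Case $m\le20$.** Take $\tau=1$ and $h=1/G$, which is a fixed timer. After its first release, an ordinary worker waits at most $1/G$ per task. Hence $\omega=O(1/P)=O(\delta\sqrt{\ln(1+m)/P})$.

**Case $m>20$.** Take
$$s=\ln(1+m),\qquad h=\delta\sqrt{s/G},\qquad\tau=1+2h.$$
The ticks of each period now form a burst of length $Gh\le\sqrt{s/m}\le1/2$.

An ordinary worker released at $k\tau+u$ is next ready at $(k+1)\tau+u+\delta\xi-2h$. Put $u'=(u+\delta\xi-h)_+$. If the worker catches burst $k+1$, its new offset is at most $u'$. Otherwise it *misses*: then $u'>Gh$, and it is released at offset 0 in burst $k+2$.

Let $\lambda=h/\delta^2$ and $F(u)=e^{\lambda u}-1-\lambda u$. This function is nonnegative, vanishes at 0 and increases on $[0,\infty)$. Hoeffding's lemma gives $\mathbb Ee^{\lambda(\delta\xi-h)}\le1$. Therefore
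$$\mathbb E\big[F(u_{\rm new})+F(Gh)\mathbf 1_{\rm miss}\big]\le\mathbb EF(u+\delta\xi-h)\le F(u)+\lambda h.$$

Here $\lambda Gh=s$ and $F(Gh)=m-s\ge m/2$. Telescoping from the initial offset 0, the expected number of misses per task is at most
$$\frac{2s}{Gm}\le44s\delta^2=44Gh^2\le22h.$$
Each task takes one period, plus one more if it misses. The mean time per task is thus at most $(1+2h)(1+22h)$, of which 1 is computation. Hence $\omega=O(h)=O(\delta\sqrt{\ln(1+m)/P})$. This completes the proof of Theorem 2. ∎

## 5 DISCUSSION

**Pipelines.** Model each worker's forward and backward computation as one task. The task can start once the worker is released and its neighboring stages have finished the previous iteration. Suppose that one stage has the task times of Section 3.1, independently of the others. Its scheduler can simulate the other stages and reproduce their stalls by delaying starts. Both lower bounds therefore hold at any pipeline depth.

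If every other stage takes at most $1-\delta$ per task, the upper bounds carry over as well. We use the same groups and release times in all stages. No stage then stalls or deadlocks, and every stage satisfies Assumption 1.

**Larger clusters can idle less.** Take $\delta=P^{-5}$ and let $P$ grow. With $N=P$, the optimum is $\Theta(\delta(\ln P/P)^{1/4})$. With $N=P^7$, it is $\Theta(\delta(\ln P/P)^{1/2})$. Adding workers here reduces the optimal idle fraction by a polynomial factor, whereas it can only increase that of All-Reduce.

**Schedulers that keep workers together.** Suppose that, for every $k$, the $k$-th releases and restarts of all workers must fall within a span of $1/2$. The execution is then itself a connected round process. Lemma 2 gives $\omega=\Omega(\delta/\sqrt W)$ for every $\delta\le1/10$: either the first $K$ rounds end by time $2K$, or a constant fraction of $[0,2K]$ is idle. The adaptive grid belongs to this class whenever $\delta\sqrt W\ln(2NW)\le c$. For such schedulers, the fourth-root law holds over this much wider range of jitter.

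**The density assumption is needed.** Suppose that $\xi=\pm1$ with equal probability. In Section 4.1, replace the grid by the integers $u$ with $e^{\lambda u}\ge Z_{k-1}/(NV)$. Offsets remain integers, each share grows by at most $e/(NV)$ in rounding, and a round uses $O(\sqrt V\ln(NV))$ groups. Taking $V=\Theta((P/\ln(NP))^{2/3})$, the same proof gives $\omega=O(\delta(\ln(NP)/P)^{1/3})$ in the range of Theorem 1. For $N=P$ this beats the fourth-root law, so two-valued delays can be easier to schedule than continuous jitter.

## 6 CONCLUSIONS

This paper determined the least idle time compatible with sync-graph connectivity, up to constant factors, for independent bounded jitter with a bounded density. For small jitter the optimum follows a fourth-root law in the window length. On large clusters it follows a square-root law, until a fixed timer with relays becomes optimal. Our upper and lower bounds do not match in general between these two regimes. Tight bounds there, and for pipelines with several equally slow stages, remain open.
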